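# On the Discrete Realizability of Gaussian Conditional Independence Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a regular Gaussian vector on five variables whose conditional independence structure is not that of any binary distribution. The previously published example has seven variables, and the cases of five and six were left open. Our structure also has no realization on finite alphabets of any size with positive two-way tables, and none by a density bounded away from zero and infinity. The last obstruction is stable: it follows from an information inequality whose constant is polynomial in the density bound, and polynomial growth is necessary. In the other direction, we prove that Matúš's classification for four finite-valued variables holds for every distribution with a density, without any integrability assumption.

## 1 Introduction

Constraint-based methods for causal discovery and feature selection see a distribution only through its conditional independence (CI) statements. They are usually analyzed for Gaussian variables, for categorical variables, or for densities bounded away from zero and infinity. To carry a guarantee or a counterexample from one of these models to another, we need to know whether they produce the same CI structures.

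For structures described by a directed acyclic graph the choice is harmless, since every such graph has both a faithful Gaussian distribution and a faithful discrete one (Meek, 1995). However, many Gaussian structures are not graphical, and there are learning algorithms designed to work without a graph (Amini et al., 2022).

The problem of realizing Gaussian structures by discrete distributions goes back to Studený (2005). On four variables, the structures of finite-valued vectors were determined by Matúš and Studený (1995) and Matúš (1995, 1999), and those of regular Gaussian vectors by Lněnička and Matúš (2007). The closest work to ours is the recent study of four binary variables in arXiv:2612.43101. Its Theorem 8 gives a regular Gaussian structure on seven variables with no binary realization. That paper leaves open whether every regular Gaussian structure on five, or on six, variables is binary.

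Our main result, Theorem 2 in Section 3, answers both cases in the negative. One example on five variables excludes binary distributions, with zeros allowed. It also excludes strictly positive distributions on arbitrary finite alphabets, and bounded densities. The proof compares the ranges of two likelihood ratios. It is related to the contraction arguments for positive operators and matrix scaling of Birkhoff (1957) and Franklin and Lorenz (1989).

Two further results accompany it. Theorem 3 shows that the obstruction survives when the CI statements hold only approximately, with constants that do not depend on the state spaces. Theorem 4 shows that every density on four variables has the structure of a finite-valued vector, even if its mutual informations are infinite. Quantization does not prove this, because some of the inference rules involved fail for limits of entropy vectors (Kaced and Romashchenko, 2013).

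## 2 Conditional Independence Structures

Let $\xi=(\xi_1,\ldots,\xi_n)$ take values in a product of standard Borel spaces. For disjoint index sets $S,T,K$, with $S$ and $T$ non-empty, the statement $S\perp T\mid K$ says that $\xi_S$ and $\xi_T$ are conditionally independent given $\xi_K$. The *structure* of $\xi$ is the set of its true statements. A *realization* of a structure is a random vector with exactly that structure. A Gaussian vector is *regular* if its covariance is positive definite.

We say that $\xi$ *has a density* if its law has a density $p$ with respect to a product $\mu$ of $\sigma$-finite measures. Let $p_S$ be the marginal density of $\xi_S$, with $p_\varnothing=1$. For a set function $h$, put
$$\Delta(S;T\mid K)=h(S\cup K)+h(T\cup K)-h(S\cup T\cup K)-h(K).$$
The choice $h(S)=-\log p_S(\xi_S)$, which is finite with probability 1 (w.p. 1), gives the information density $i(S;T\mid K)$.

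We will use the following consequence of $J\ge 1-e^{-J}$ several times:
$$\mathrm E\,e^{-J}\le 1\quad\Longrightarrow\quad \mathrm E J^-<\infty\ \text{ and }\ \mathrm EJ\ge0. \tag{2.1}$$
It applies to every information density, so $I(S;T\mid K)=\mathrm E\,i(S;T\mid K)$ is defined in $[0,\infty]$. It is zero exactly when $S\perp T\mid K$. In that case $p_{S\cup T\cup K}\,p_K=p_{S\cup K}\,p_{T\cup K}$ holds $\mu$-almost everywhere, and $i(S;T\mid K)=0$ w.p. 1.

Our example is built from independent standard normal variables $Z_1,\ldots,Z_5$:
$$X=Z_1,\quad A=X+Z_2,\quad B=X+Z_3,\quad C=A+2B+Z_4,\quad D=2A+B+Z_5. \tag{2.2}$$
This system is triangular with unit diagonal, so $(X,A,B,C,D)$ is regular. Its covariance is
$$\Sigma=\begin{pmatrix}1&1&1&3&3\\1&2&1&4&5\\1&1&2&5&4\\3&4&5&15&13\\3&5&4&13&15\end{pmatrix}.$$
We will be concerned with five statements:
$$
\begin{aligned}
&\text{(P1)}\ \ A\perp B\mid X,\\
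&\text{(P2)}\ \ X\perp C\mid A,B, &&\text{(P3)}\ \ X\perp B\mid C,\\
&\text{(P4)}\ \ X\perp D\mid A,B, &&\text{(P5)}\ \ X\perp A\mid D.
\end{aligned}
$$
In the language of feature selection, $X$ is a target and $A,B$ are naive Bayes features. The features $C$ and $D$ are noisy functions of $(A,B)$. Observing $C$ makes $B$ redundant, and observing $D$ makes $A$ redundant. The list is symmetric under exchanging $(A,C)$ with $(B,D)$.

## 3 Realizability

We first define the classes of distributions under study and recall the classification for four variables.

**Definition 1.** A random vector is *binary* if each coordinate takes at most two values. It is *pairwise positive* if it is finite-valued and $\mathrm P(\xi_j=a,\xi_k=b)>0$ whenever $j\ne k$, $\mathrm P(\xi_j=a)>0$ and $\mathrm P(\xi_k=b)>0$.

**Definition 2.** For $M\ge1$, a random vector is *$M$-bounded* if it has a density $p$ with respect to some product of probability measures such that $1/M\le p\le M$.

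A strictly positive distribution on finite alphabets is pairwise positive, and is $M$-bounded for some $M$. Pairwise positivity also permits deterministic relations, such as parity constraints.

For a set function on $\{1,2,3,4\}$, the Ingleton expression is
$$\square=h(13)+h(14)+h(23)+h(24)+h(34)-h(12)-h(3)-h(4)-h(134)-h(234).$$
It is invariant under the exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$. Expanding each term shows that
$$
\begin{aligned}
\square&=\Delta(3;4\mid1)+\Delta(3;4\mid2)+\Delta(1;2)-\Delta(3;4)\\
&=\Delta(3;4\mid2)+\Delta(1;3\mid4)+\Delta(1;2)-\Delta(1;3)\\
&=\Delta(1;2\mid3)+\Delta(1;3\mid4)+\Delta(3;4\mid2)-\Delta(1;3\mid2)\\
&=\Delta(1;2\mid3)+\Delta(1;2\mid4)+\Delta(3;4\mid12)-\Delta(1;2\mid34)\\
&=\Delta(1;2\mid3)+\Delta(1;3\mid4)+\Delta(3;4\mid12)-\Delta(1;3\mid24).
\end{aligned}\tag{3.1}
$$
An *Ingleton condition* is one of the following pairs, or its image under the two exchanges:

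- (C1) $1\perp2$ and $1\perp2\mid3$.
- (C2) $2\perp1\mid3$ and $2\perp4\mid3$.
- (C3) $1\perp3\mid4$ and $1\perp4\mid3$.
- (C4) $3\perp1\mid4$ and $3\perp4\mid1$.
- (C5) $3\perp1\mid4$ and $3\perp2\mid4$.

**Theorem 1** (Matúš, 1999; Studený, 2021)**.** *A set of statements on four variables has a finite-valued realization if and only if it is closed under the following rules, for every labeling of the variables.*

*(a) If $\sum_j\Delta(s_j)=\sum_k\Delta(t_k)$ for all set functions and all the statements $s_j$ hold, then all the statements $t_k$ hold.*

*(b) If an Ingleton condition holds, and the three statements with a plus sign in one line of (3.1) hold, then the statement with a minus sign in that line holds.*

Studený (2021) lists a sufficient collection explicitly. It consists of the semigraphoid rules and five equivalences, all of type (a), and nineteen implications that follow from (a) and (b). There are 18,478 such structures (Šimeček, 2006a).

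Our main result is the following. Its proof does not use Theorem 1.

**Theorem 2.** *The structure of the regular Gaussian vector (2.2) has no realization of any of the following kinds:*

*(i) discrete, with $X$, $A$ and $B$ binary;*

*(ii) pairwise positive;*

*(iii) $M$-bounded, for any $M<\infty$.*

*Consequently, for every $n\ge5$ there is a regular Gaussian structure on $n$ variables that has no binary, pairwise positive or $M$-bounded realization.*

Part (i) allows zeros anywhere and does not limit the alphabets of $C$ and $D$. Parts (ii) and (iii) place no bound on alphabet sizes. Part (iii) has a quantitative form. We measure the failure of (P1)–(P5) by
$$\varepsilon=I(A;B\mid X)+I(X;C\mid A,B)+I(X;B\mid C)+I(X;D\mid A,B)+I(X;A\mid D).$$

**Theorem 3.** *Every $M$-bounded vector $(X,A,B,C,D)$ satisfies*
$$I(X;A)\le45\,M^{17}\,\varepsilon. \tag{3.2}$$
*Conversely, there is $c>0$ such that, for all sufficiently large $M$, some $M$-bounded vector has $I(X;A)\ge c$ and $\varepsilon\le100\,M^{-1/615}$.*

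Thus the best constant in (3.2) is $M^{\Theta(1)}$. The next result concerns four variables.

**Theorem 4.** *The structure of any four random variables with a density has a finite-valued realization.*

The density assumption is needed. The singular Gaussian vector $(Z_1,Z_2,Z_1+Z_2,Z_1-Z_2)$ satisfies all the statements on the left of the identity
$$\Delta(1;2)+\Delta(3;4)+\Delta(1;3\mid24)+\Delta(2;4\mid13)=\Delta(1;3)+\Delta(2;4)+\Delta(1;2\mid34)+\Delta(3;4\mid12),$$
but it does not satisfy $1\perp3$. See Šimeček (2006b) for singular Gaussian structures on four variables.

**Proof of Theorem 2.** We check that (2.2) satisfies (P1)–(P5). We then show that, in each of the three classes, these statements force another statement that (2.2) does not satisfy.

**Step 1.** Statements (P1), (P2) and (P4) are immediate from (2.2). From $\Sigma$,
$$\operatorname{Cov}(X,B\mid C)=1-\frac{3\cdot5}{15}=0.$$
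This gives (P3), and (P5) follows by symmetry.

**Step 2.** The statements $X\perp A$ and $X\perp C$ are false, because the corresponding covariances are $1$ and $3$. The density of $(X,A,B,C)$ is proportional to
$$\exp\left\{-\tfrac12\left[x^2+(a-x)^2+(b-x)^2+(c-a-2b)^2\right]\right\}.$$
The coefficient of $xb$ in the exponent is non-zero, so $X\perp B\mid A,C$ is false. By symmetry, so is $X\perp A\mid B,D$.

**Step 3.** Any realization satisfies (P1)–(P5). In case (i), Lemma 1 gives $X\perp B\mid A,C$ or $X\perp A\mid B,D$. In case (ii), Lemma 2 gives $X\perp C$. In case (iii), Lemma 3 with $\varepsilon=0$ gives $X\perp A$. Each conclusion contradicts Step 2.

**Step 4.** For $n>5$, append independent standard normal variables to (2.2). The first five coordinates of any realization would realize the structure of (2.2). All three classes are closed under taking marginals, so the last assertion follows. ∎

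**Proof of Theorem 3.** Inequality (3.2) is Lemma 3. For the converse, let $P$ be the law of (2.2). Define $R$ by $M=e^{41R^2/2}$, and let $Q$ be $P$ conditioned on the cube $[-R,R]^5$. On this cube,
$$0\le x^2+(a-x)^2+(b-x)^2+(c-a-2b)^2+(d-2a-b)^2\le41R^2.$$
The density of $Q$ with respect to the uniform law on the cube has mean $1$, and its maximum is at most $M$ times its minimum. Hence $Q$ is $M$-bounded.

All variances in $\Sigma$ are at most $15$, so the complement of the cube has $P$-probability
$$\delta\le10e^{-R^2/30}=10M^{-1/615}.$$
Suppose $P$ satisfies $S\perp T\mid K$. By the chain rule, the divergence of $Q$ from $P$ on $S\cup T\cup K$ is $I_Q(S;T\mid K)$ plus three non-negative terms. These are the divergences for $\xi_K$, for $\xi_S$ given $\xi_K$, and for $\xi_T$ given $\xi_K$. Therefore, once $\delta\le1/2$,
$$I_Q(S;T\mid K)\le \mathrm{KL}(Q\,\|\,P)=-\log(1-\delta)\le2\delta.$$
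Summing over (P1)–(P5) gives $\varepsilon\le100M^{-1/615}$.

Finally, $Q\to P$ in total variation as $M\to\infty$, and $X$ and $A$ are dependent under $P$. By Pinsker's inequality, $I_Q(X;A)$ stays bounded away from zero. ∎

**Proof of Theorem 4.** We verify the two kinds of rules in Theorem 1, using $h(S)=-\log p_S(\xi_S)$.

**Step 1.** In a rule of type (a), the information densities of the $s_j$ vanish w.p. 1. Hence those of the $t_k$ sum to zero w.p. 1. By (2.1), each has an integrable negative part and a non-negative mean. All these means are therefore zero, and every $t_k$ holds.

**Step 2.** For this choice of $h$, the Ingleton expression is the random variable
$$\iota=\log\frac{p_{12}\,p_3\,p_4\,p_{134}\,p_{234}}{p_{13}\,p_{14}\,p_{23}\,p_{24}\,p_{34}}. \tag{3.3}$$
Under the premises of a rule of type (b), (3.1) gives $\iota=-i_0$ w.p. 1, where $i_0$ is the information density of the conclusion. Thus $\mathrm E\iota^+=\mathrm Ei_0^-<\infty$. Lemma 5 gives $\mathrm E\iota\ge0$, so $\mathrm Ei_0=0$ and the conclusion holds. ∎

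**Lemma 1.** *Let $(X,A,B,C,D)$ be discrete and satisfy (P1)–(P5), with $X,A,B\in\{0,1\}$. Then $X\perp B\mid A,C$ or $X\perp A\mid B,D$.*

*Proof.* Suppose both statements fail. Then none of $X,A,B$ is constant, so
$$u(a)=\frac{\mathrm P(A=a\mid X=1)}{\mathrm P(A=a\mid X=0)},\qquad v(b)=\frac{\mathrm P(B=b\mid X=1)}{\mathrm P(B=b\mid X=0)}$$
are defined in $[0,\infty]$. Label the values of $A$ and $B$ so that $u(0)\le u(1)$ and $v(0)\le v(1)$.

For each pair $(a,b)$ of positive probability, define $t(a,b)=\mathrm P(X=1\mid a,b)$. By (P1),
$$\frac{t(a,b)}{1-t(a,b)}=\frac{\mathrm P(X=1)}{\mathrm P(X=0)}\,u(a)v(b).$$
The product $0\cdot\infty$ does not occur, since it would give $(a,b)$ probability zero under both values of $X$. Thus, whenever both sides are defined,
$$t(a',0)\le t(a'',1)\qquad\text{if }a'\le a''. \tag{3.4}$$

By (P2), $\mathrm P(X=1\mid a,b,c)=t(a,b)$. Since $X\perp B\mid A,C$ fails, there are $a$ and $c$ such that $(a,0,c)$ and $(a,1,c)$ both have positive probability and $t(a,0)\ne t(a,1)$. By (P3),
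$$\sum_{a'}\mathrm P(a'\mid B=0,c)\,t(a',0)=\sum_{a''}\mathrm P(a''\mid B=1,c)\,t(a'',1), \tag{3.5}$$
where terms of weight zero are omitted.

Suppose every defined value $t(a',0)$ were at most every defined value $t(a'',1)$. Then equality in (3.5) would force all values with positive weight to coincide, contradicting $t(a,0)\ne t(a,1)$. So $t(a',0)>t(a'',1)$ for some $a',a''$. By (3.4), this can only be
$$t(1,0)>t(0,1).$$
The symmetric argument, using (P4), (P5) and the failure of $X\perp A\mid B,D$, gives $t(0,1)>t(1,0)$. This is a contradiction. ∎

**Lemma 2.** *If $(X,A,B,C,D)$ is pairwise positive and satisfies (P1)–(P5), then $X\perp C$.*

*Proof.* Discard values of probability zero, and fix two values $x,x'$ of $X$. The ratios
$$u(a)=\frac{p(a\mid x)}{p(a\mid x')},\qquad v(b)=\frac{p(b\mid x)}{p(b\mid x')}$$
are positive and finite. Write $u_-,v_-$ for their minima and $u_+,v_+$ for their maxima. By (P1) and (P2),
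$$p(a,b,c\mid x)=u(a)v(b)\,p(a,b,c\mid x').$$
Summing over $a$ gives
$$u_-v(b)\,p(b,c\mid x')\le p(b,c\mid x)\le u_+v(b)\,p(b,c\mid x').$$
By (P3), $p(b,c\mid x)=p(c\mid x)p(b\mid c)$, and likewise for $x'$. The factor $p(b\mid c)$ is positive for all $b,c$, so we may cancel it. Choosing $b$ separately in the two inequalities, we obtain
$$u_-v_+\,p(c\mid x')\le p(c\mid x)\le u_+v_-\,p(c\mid x'). \tag{3.6}$$

Summing over $c$ gives $u_-v_+\le1\le u_+v_-$. The symmetric argument with $D$ gives $u_+v_-\le1\le u_-v_+$. Both products therefore equal $1$, and (3.6) becomes $p(c\mid x)=p(c\mid x')$. ∎

**Lemma 3.** *Every $M$-bounded vector $(X,A,B,C,D)$ satisfies $I(X;A)\le45M^{17}\varepsilon$.*

*Proof.* Take a version of $p$ that satisfies the bounds everywhere. All marginal densities then lie in $[1/M,M]$. Integrals below are with respect to the reference probability measures, and $\|\cdot\|$ is the corresponding $L^2$ norm in the variables $(a,b,c,d)$. Write $\operatorname{osc}f=\sup f-\inf f$.

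Let $i_1,\ldots,i_5$ be the information densities of (P1)–(P5). We have $|i_j|\le4\log M$ and $\mathrm Ee^{-i_j}=1$. The elementary bounds $t+e^{-t}-1\ge t^2/(2+t^+)$ and $2+4\log M\le4M$ give
$$\sum_j\mathrm E\,i_j^2\le4M\varepsilon. \tag{3.7}$$

Fix $x,x'$. For $S\subseteq\{A,B,C,D\}$, define the function $\ell_S=\log[p_{XS}(x,\cdot)/p_{XS}(x',\cdot)]$. Put
$$e_j=i_j(x,\cdot)-i_j(x',\cdot),\qquad s=\sum_{j=1}^5\|e_j\|.$$
By the definitions,
$$\ell_{ABC}=\ell_A+\ell_B-\ell_\varnothing+e_1+e_2,\qquad \ell_{BC}=\ell_C+e_3. \tag{3.8}$$

For $0\le t\le1$, let
$$z_t(b,c)=\int p(x,a,b,c)^t\,p(x',a,b,c)^{1-t}\,da,$$
and let $k_t(a\mid b,c)$ be the integrand divided by $z_t(b,c)$. Both $k_t$ and $k=\int_0^1k_t\,dt$ are probability densities in $a$ with values in $[M^{-2},M^2]$. Integrating the derivative of $\log z_t$ from $0$ to $1$ gives
$$\ell_{BC}(b,c)=\int\ell_{ABC}(a,b,c)\,k(a\mid b,c)\,da.$$
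Substitute (3.8) and integrate over $c$. For a constant $\gamma$, this yields
$$\ell_B=\gamma-T\ell_A+\eta, \tag{3.9}$$
where
$$(Tf)(b)=\iint f(a)\,k(a\mid b,c)\,da\,dc,\qquad \eta(b)=\int e_3\,dc-\iint(e_1+e_2)\,k\,da\,dc.$$
In particular, $\|\eta\|\le M^2s$. By symmetry,
$$\ell_A=\gamma'-T'\ell_B+\eta',\qquad\|\eta'\|\le M^2s, \tag{3.10}$$
where $T'$ also has a probability kernel with values in $[M^{-2},M^2]$.

Subtracting $M^{-2}$ from the kernel of $T$ leaves a non-negative kernel of mass $1-M^{-2}$. Also, any two rows of the kernel differ pointwise by at most $M^2$. Hence
$$\operatorname{osc}(Tf)\le(1-M^{-2})\operatorname{osc}f,\qquad \operatorname{osc}(Tf)\le M^2\|f\|,$$
and the same bounds hold for $T'$.

Let $\omega=\max\{\operatorname{osc}(T\ell_A),\operatorname{osc}(T'\ell_B)\}$, which is finite. Applying $T$ to (3.10) and $T'$ to (3.9) gives
$$\omega\le(1-M^{-2})\,\omega+M^4s,$$
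so $\omega\le M^6s$. By (3.10), the standard deviation of $\ell_A$ under the reference measure is at most
$$\omega/2+M^2s\le\tfrac32M^6s. \tag{3.11}$$

Let $q_t(a)$ be the probability density proportional to $p(x,a)^tp(x',a)^{1-t}$, so that $q_t\le M^2$. The derivative of $\int\ell_Aq_t\,da$ in $t$ is $\operatorname{Var}_{q_t}(\ell_A)$. Therefore, by (3.11),
$$\mathrm{KL}(q_1\|q_0)+\mathrm{KL}(q_0\|q_1)=\int_0^1\operatorname{Var}_{q_t}(\ell_A)\,dt\le\tfrac94M^{14}s^2.$$

Now draw $x$ and $x'$ independently from the law of $X$. The densities $q_1$ and $q_0$ are those of $A$ given $x$ and given $x'$. By convexity, $I(X;A)\le\mathrm E\,\mathrm{KL}(q_1\|q_0)$. By symmetry between $x$ and $x'$, it follows that
$$I(X;A)\le\tfrac98M^{14}\,\mathrm Es^2.$$
Since $p(a,b,c,d\mid x)\ge M^{-2}$, (3.7) gives
$$\mathrm Es^2\le5\sum_j\mathrm E\|e_j\|^2\le10\sum_j\mathrm E\|i_j(X,\cdot)\|^2\le10M^2\sum_j\mathrm E\,i_j^2\le40M^3\varepsilon.$$
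The last two displays prove the lemma. ∎

The next lemma is due to Simons (1977). We include its short proof.

**Lemma 4.** *Let $F$ and $G$ be real random variables such that $\mathrm E(F+G)$ is defined in $[-\infty,\infty]$. Then this expectation is determined by the law of $F$ and the law of $G$. It is zero if both laws are symmetric about zero.*

*Proof.* Let $\tau_m$ denote truncation to $[-m,m]$. The sum $\tau_m(F)+\tau_m(G)=\tau_m(F)-\tau_m(-G)$ is the signed length of the part of the interval from $-G$ to $F$ that lies in $[-m,m]$. Its positive and negative parts therefore increase to those of $F+G$. By monotone convergence,
$$\mathrm E(F+G)=\lim_{m\to\infty}\left[\mathrm E\,\tau_m(F)+\mathrm E\,\tau_m(G)\right].$$
Both assertions follow. ∎

**Lemma 5.** *Suppose $(\xi_1,\ldots,\xi_4)$ has a density and satisfies an Ingleton condition. If the variable $\iota$ in (3.3) has $\mathrm E\iota^+<\infty$, then $\mathrm E\iota\ge0$.*

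*Proof.* By the symmetry of $\iota$, it suffices to treat (C1)–(C5). We use auxiliary distributions of the kind introduced for finite alphabets by Zhang and Yeung (1997), Matúš (1999) and Studený (2021). The difficulty here is that the individual logarithms need not be integrable. In the integrals below, an integrand is zero wherever its denominator vanishes.

*Condition (C1).* Since $p_{12}=p_1p_2$, we have $\iota=F+G$ w.p. 1, where
$$F=\log\frac{p_1p_{134}}{p_{13}p_{14}},\qquad G=\log\frac{p_2p_3p_4p_{234}}{p_{23}p_{24}p_{34}}.$$
The probability density $r=p_{134}p_{234}/p_{34}$ has the same marginals as $p$ on $134$ and on $234$. Thus $F$ has the same law under $r$ as under $p$, and so does $G$. Moreover,
$$\mathrm E_r\,e^{-F-G}\le\int\frac{p_{13}p_{23}}{p_3}\cdot\frac{p_{14}p_{24}}{p_1p_2p_4}\,d\mu\le1.$$
For the last inequality, (C1) shows that the first factor equals $p_{123}$, which integrates over the third coordinate to $p_1p_2$. By (2.1) and Lemma 4, $\mathrm E\iota=\mathrm E_r(F+G)\ge0$.

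*Conditions (C2) and (C5).* Both have the form $L\perp S\mid K$ and $L\perp T\mid K$. Let $r=p_{LK}\,p_{KST}/p_K$.

For (C2), take $(L,K,S,T)=(\xi_2,\xi_3,\xi_1,\xi_4)$. Substituting $p_{234}=p_{23}p_{34}/p_3$ in (3.3) shows that $\iota$ agrees w.p. 1 with
$$J=\log\frac{p_{12}\,p_4\,p_{134}}{p_{24}\,p_{13}\,p_{14}}.$$
Using $p_{13}p_{23}/p_3=p_{123}$, we get
$$\mathrm E_r\,e^{-J}\le\int\frac{p_{123}}{p_{12}}\cdot\frac{p_{14}p_{24}}{p_4}\,d\mu\le1.$$

For (C5), take $(L,K,S,T)=(\xi_3,\xi_4,\xi_1,\xi_2)$. Substituting the factorizations of $p_{134}$ and $p_{234}$ shows that $\iota$ agrees w.p. 1 with
$$J=\log\frac{p_3\,p_{34}\,p_{12}}{p_{13}\,p_{23}\,p_4},\qquad\text{and}\qquad \mathrm E_r\,e^{-J}\le\int\frac{p_{124}}{p_{12}}\cdot\frac{p_{13}p_{23}}{p_3}\,d\mu\le1.$$

In both cases, suppressing the dependence on $K$, we can write
$$J(l,s,t)=F(l,s)+G(l,t)+H(s,t).$$
Let $(L',S',T')$ be a conditionally independent copy of $(L,S,T)$ given $K$, and put
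$$V=J(L,S',T')+J(L',S,T)-J(L,S,T)-J(L',S',T').$$
The arguments of the first two terms, together with $K$, have density $r$. Those of the last two have density $p$. By (2.1) and the hypothesis, $V^-$ is integrable and
$$\mathrm EV=2\,\mathrm E_rJ-2\,\mathrm E\iota.$$

The densities $r$ and $p$ have the same marginals on $LKS$, $LKT$ and $KST$, so every value of $F$, $G$ and $H$ occurring in $V$ is finite w.p. 1. The terms in $H$ cancel. Hence $V=\Phi+\Psi$, where
$$\Phi=F(L,S')+F(L',S)-F(L,S)-F(L',S'),$$
and $\Psi$ is the same expression in $G$, $T$ and $T'$.

Given $K$, the variables $L,L',S,S'$ are independent, and $S$ and $S'$ have the same law. Exchanging $S$ and $S'$ changes the sign of $\Phi$, so the law of $\Phi$ is symmetric. The same holds for $\Psi$. Lemma 4 gives $\mathrm EV=0$, and therefore $\mathrm E\iota=\mathrm E_rJ\ge0$.

*Conditions (C3) and (C4).* Both have the form $L\perp S\mid T$ and $L\perp T\mid S$. We follow the double Markov argument (Csiszár and Körner, 2011, Exercise 16.25). Let $W$ be the conditional law of $L$ given $(S,T)$, viewed as a random element of a standard Borel space. Then $L\perp(S,T)\mid W$, and $W=f(S)=g(T)$ w.p. 1 for some measurable $f$ and $g$.

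The variable $W$ is discrete. Indeed, the set of pairs $(s,t)$ for which $f(s)=g(t)$ and this common value is not an atom of $W$ is null for the product of the laws of $S$ and $T$. Since $(S,T)$ has a density, this set is also null for the joint law.

Thus $(\xi,W)$ has a density with respect to the product of $\mu$ and counting measure. Extend $h$ to these five variables. W.p. 1, adding $W$ to a set that contains $S$ or $T$ does not change $h$.

Under (C3), $W$ is a function of $\xi_3$ and of $\xi_4$. For $U=3,4,34$, we have $h(1U)=h(1W)+h(U)-h(W)$. Substitution in $\square$ gives
$$\iota=i(3;4\mid2,W)+i(1;2\mid W)+\left[h(12W)-h(12)\right].$$
The bracket is minus the logarithm of a conditional probability, so it is non-negative.

Under (C4), $W$ is a function of $\xi_1$ and of $\xi_4$. For $U=1,4,14$, we have $h(3U)=h(3W)+h(U)-h(W)$. Substitution gives
$$\iota=i(3;4\mid2,W)+i(1;2\mid W)+i(2;W\mid3).$$
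In both cases (2.1) gives $\mathrm E\iota\ge0$. ∎

## 4 Conclusion

Five variables suffice for a regular Gaussian structure to have no binary realization, which settles the two cases left open in arXiv:2612.43101. The same example shows that strict positivity on finite alphabets, and boundedness of densities, both validate an inference rule that is false for Gaussian data: (P1)–(P5) imply $X\perp A$. A structure learning argument that relies on these assumptions need not transfer to linear Gaussian models, even if its statement mentions only conditional independence. On four variables, by contrast, the complete list of rules for unrestricted finite alphabets is valid for every density.

Theorem 2 does not cover all finite-valued distributions. When the two-way tables may contain zeros, (P1)–(P5) no longer imply $X\perp A$, as the choice $C=B$, $D=A$ shows. We have not determined whether every regular Gaussian structure on five variables has a finite realization when both zeros and larger alphabets are allowed. The exponents in Theorem 3 have also not been optimized.

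## References

Amini, A. A., Aragam, B., and Zhou, Q. (2022). Learning general conditional independence structures via the neighbourhood lattice. arXiv:2206.05829.

arXiv:2612.43101. Conditional-independence structures of four binary variables.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85.

Csiszár, I. and Körner, J. (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition. Cambridge University Press.

Franklin, J. and Lorenz, J. (1989). On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114/115.

Kaced, T. and Romashchenko, A. (2013). Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 59.

Lněnička, R. and Matúš, F. (2007). On Gaussian conditional independence structures. *Kybernetika*, 43.

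Matúš, F. (1995). Conditional independences among four random variables II. *Combinatorics, Probability and Computing*, 4.

Matúš, F. (1999). Conditional independences among four random variables III: Final conclusion. *Combinatorics, Probability and Computing*, 8.

Matúš, F. and Studený, M. (1995). Conditional independences among four random variables I. *Combinatorics, Probability and Computing*, 4.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*.

Šimeček, P. (2006a). A short note on discrete representability of independence models. *Proceedings of PGM*.

Šimeček, P. (2006b). Gaussian representation of independence models over four random variables. *Proceedings of COMPSTAT*.

Simons, G. (1977). An unexpected expectation. *Annals of Probability*, 5.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Studený, M. (2021). Conditional independence structures over four discrete random variables revisited: Conditional Ingleton inequalities. *IEEE Transactions on Information Theory*, 67.

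Zhang, Z. and Yeung, R. W. (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 43.
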